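# Market Clearing with Partially Served Bids: The Shapley–Folkman Regret Bound Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret Walrasian equilibria in quasi-linear markets with $m$ resources, where every resource with a positive price must be sold out. Let $B$ be the sum of the $m$ largest ranges of the players' valuations. With free disposal, linear programming yields total regret at most $B$. We determine how far this bound extends without free disposal. It remains valid if every nonempty feasible bundle stays feasible after the removal of some unit, and its constant cannot be lowered. Attaining it, however, becomes intractable. If players submit exclusive bids that may be served partially, then finding an equilibrium with regret at most $B$ is polynomial for one bid per player and PPAD-complete for two. The hardness persists up to regret $(1+m^{-c})B$ for every fixed $c>0$. Under the PCP-for-PPAD conjecture, a proof of which was recently announced, it persists up to $(1+\varepsilon)B$ for a constant $\varepsilon>0$. Conversely, for downward-closed strategy spaces with valuation and demand oracles, we compute regret at most $3B$ in polynomial time.

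*Key words and phrases.* Combinatorial markets, Regret equilibria, Market clearing, Shapley–Folkman lemma, PPAD.

## 1. Introduction

In a combinatorial market, $n$ players compete for $m$ resources that are available in integer quantities. A Walrasian equilibrium consists of an allocation and nonnegative unit prices such that

- (a) no capacity is exceeded,
- (b) every player receives a utility-maximizing bundle,
- (c) every resource with a positive price is sold out.

Since equilibria need not exist, Duguet et al. (2026) keep (a) and (c) and replace (b) by a bound on the *total regret*, the utility that the players forgo at the given prices.

For monotone valuations and upwards-closed strategy spaces, they show that the minimum regret is at most the sum $B$ of the $m$ largest individual values (their inequality (9)). This bound of Shapley–Folkman type does not grow with the number of players or with the capacities. It is also algorithmic: solve the configuration LP, discard the at most $m$ fractional players, and hand the leftover units to anyone.

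The last step needs free disposal. For other strategy spaces, their guarantee is $1+(n-1)u_{\max}$ times an integrality gap, where $u_{\max}$ is the largest capacity. Yet a natural market rule is that a player may receive less than it ordered, but never something that it did not order. We ask whether the bound $B$ survives under such a rule, and whether it can still be attained efficiently.

### 1.1. Our Results

*Existence.* A strategy space is *accessible* if every nonempty bundle in it contains a unit whose removal leaves a feasible bundle. This includes the upwards-closed spaces above and all downward-closed spaces. For general valuations, $B$ denotes the sum of the $m$ largest ranges $\max\pi_i-\min\pi_i$ of the valuations $\pi_i$.

**Theorem 3.1** (Informal). *For accessible strategy spaces and arbitrary valuations, the market can be cleared so that all but $m$ players receive an optimal bundle and the others receive part of one. The regret is at most $B$.*

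The constant in this bound is best possible. Accessibility cannot be weakened to connectivity under adding and removing single units, for which the regret can be linear in $n$ with three resources.

*Lower Bounds.* Our proof of Theorem 3.1 uses Brouwer's theorem in place of LP duality. The main result shows that this reflects a real increase in difficulty. In a *bid market*, each player lists mutually exclusive bids and may be allotted any part of one of them.

**Theorem 5.1** (Informal). *In bid markets, finding an equilibrium with regret at most $B$ is PPAD-complete. With two bids per player and polynomially bounded numbers, regret $(1+m^{-c})B$ is PPAD-hard for every fixed $c>0$. Under the PCP-for-PPAD conjecture, so is regret $(1+\varepsilon)B$ for some constant $\varepsilon>0$.*

In the hard markets, the valuations are monotone and the optimal dual prices of the configuration LP are known. So is an allocation whose welfare is within a tenth of a bid value of the LP optimum. The difficulty thus comes from condition (c).

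*Polynomial-Time Algorithms.* With one bid per player, regret $B$ is attained in polynomial time (Proposition 4.1). With more bids, the loss is at most a constant factor.

**Theorem 4.2** (Informal). *For downward-closed strategy spaces with valuation and demand oracles, an equilibrium with regret at most $3B$ can be computed in polynomial time.*

For bid markets, the best possible guarantee is therefore $B$. Assuming the PCP-for-PPAD conjecture and that PPAD is intractable, the best polynomial-time multiple of $B$ lies in $(1,3]$. We do not determine its exact value.

### 1.2. Related Work

*1.2.1. Shapley–Folkman Bounds.* The closest work is Duguet et al. (2026), whose model we use. Bounds that depend only on the number of resources go back to Starr (1969) and Aubin and Ekeland (1976). For recent uses in electricity markets, see Ahunbay et al. (2023) and Hübner (2026). Applied to the convexified market, the Shapley–Folkman lemma leaves up to $m$ players with convex combinations of bundles. These need not be feasible, and replacing them by feasible bundles can violate (a) or (c). Milgrom and Watt (2022) study linear pricing mechanisms for nonconvex markets that use markups or ration some buyers. Budish (2011) combines a perturbation with a fixed-point argument, as we do, but keeps (b) and relaxes market clearing.

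*1.2.2. Complexity of Equilibria.* Computing Budish's equilibria is PPAD-complete (Othman et al. 2016). Closest to our lower bound, Deligkas et al. (2026) prove PPAD-hardness of Fisher equilibria with approximately optimal bundles. Both models have budgets, whereas our convexified market is a linear program.

Roughgarden and Talgam-Cohen (2015) and Duguet et al. (2026, Theorem 6.3) deduce non-existence of equilibria from hardness of the welfare problem. In our setting, existence is guaranteed and the search is hard. We reduce from Pure-Circuit (Deligkas et al. 2024) through a variant of the threshold games of Papadimitriou and Peng (2021). The new part is the simulation of thresholds by exact market clearing.

## 2. Model

We follow the notation of Duguet et al. (2026). There are players $N=\{1,\dots,n\}$ and a set $R$ of $m$ resources with capacities $u\in\mathbb Z_+^m$, where $u_{\max}=\max_j u_j\ge1$. Player $i$ has a strategy space $X_i\subseteq\{z\in\mathbb Z_+^m:z\le u\}$ containing $0$, and a valuation $\pi_i:X_i\to\mathbb R$ with $\pi_i(0)=0$. An allocation $x$ has load $\ell(x)=\sum_ix_i$ and welfare $\pi(x)=\sum_i\pi_i(x_i)$. We write $\mathbf e_j$ for the unit vector of resource $j$.

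For prices $\lambda\in\mathbb R_+^m$, let
$$U_i(\lambda)=\max_{z\in X_i}\{\pi_i(z)-\lambda^\top z\}.$$
The maximizers are the bundles *demanded* by player $i$. A pair $(x,\lambda)$ is *market clearing* if $\ell(x)\le u$ and $\lambda^\top(u-\ell(x))=0$. It is a *$\Delta$-regret Walrasian equilibrium* if, in addition,
$$\operatorname{Reg}(x,\lambda):=\sum_{i\in N}\bigl(U_i(\lambda)-\pi_i(x_i)+\lambda^\top x_i\bigr)\le\Delta .$$

The configuration LP assigns to each player a distribution $\alpha_i$ on $X_i$. It maximizes the expected welfare subject to the expected load $\ell(\alpha)$ being at most $u$. By LP duality, its value is the minimum over $\lambda\ge0$ of $\mu(\lambda)=\lambda^\top u+\sum_iU_i(\lambda)$. Every market-clearing pair satisfies
$$\operatorname{Reg}(x,\lambda)=\mu(\lambda)-\pi(x).\tag{1}$$

Let $V_i=\max\pi_i-\min\pi_i$, which is the maximum value of player $i$ if $\pi_i\ge0$. Let $B_h$ be the sum of the $\min\{h,n\}$ largest $V_i$, and put $B=B_m$.

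**Definition 2.1** (Accessible and Downward-Closed Spaces). The space $X_i$ is *accessible* if for every $z\in X_i\setminus\{0\}$ there is a $j$ with $z-\mathbf e_j\in X_i$. It is *downward-closed* if it contains every integer vector $y$ with $0\le y\le z$ for some $z\in X_i$.

An upwards-closed space containing $0$ consists of all integer vectors between $0$ and $u$. It is therefore downward-closed, and hence accessible.

**Definition 2.2** (Bid Markets). In a *bid market*, each player has an explicit list of bids $(z,\beta)$, where $0\ne z\le u$ is a bundle and $\beta\ge0$ is a rational value. The space $X_i$ consists of $0$ and all bundles contained in a listed bundle. The value $\pi_i(y)$ is the largest $\beta$ of a bid with $z\le y$, and it is zero if there is no such bid.

Bid markets have downward-closed spaces and monotone valuations. At any prices, either $0$ or a listed bundle is demanded. A partially served player may pay for a worthless part of its bid, and this loss counts toward the regret.

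## 3. Existence of Low-Regret Equilibria

**Theorem 3.1.** *Let all strategy spaces be accessible. Then there are a market-clearing pair $(x,\lambda)$ and bundles $z_i$ demanded at $\lambda$ such that $x_i\le z_i$ for all players, with equality for all but at most $m$ of them.*

The regret of player $i$ in such a pair is at most $\pi_i(z_i)-\pi_i(x_i)\le V_i$. We obtain the following consequence.

**Corollary 3.2.** *Every market with accessible strategy spaces has a $B$-regret Walrasian equilibrium.*

### 3.1. Rationing Near Ties

The idea is to shrink a player's demand continuously to zero whenever the player is almost indifferent between two bundles. After a perturbation, this affects at most $m$ players at any prices.

For each player, fix a set $Z_i\subseteq X_i$ that contains $0$ and, at all prices, a demanded bundle. For each $z\in Z_i$, fix a continuous path $\phi_{i,z}:[0,1]\to\mathbb R^m_+$ from $0$ to $z$ such that, for all $t$,
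$$\phi_{i,z}(t)\le z\quad\text{and every coordinatewise rounding of }\phi_{i,z}(t)\text{ lies in }X_i.\tag{2}$$
For an accessible space, take $Z_i=X_i$ and the polygonal path through a chain of feasible bundles that grows by one unit at a time. In a bid market, we may instead let $Z_i$ consist of $0$ and the listed bundles, and take $\phi_{i,z}(t)=tz$.

Given perturbed values $\tilde\pi_i:Z_i\to\mathbb R$ and $\eta>0$, write $\tilde U_{i,z}(\lambda)=\tilde\pi_i(z)-\lambda^\top z$. Call player $i$ *undecided* at $\lambda$ if $|\tilde U_{i,z}(\lambda)-\tilde U_{i,z'}(\lambda)|<\eta$ for two distinct $z,z'\in Z_i$. The next lemma uses the standard lexicographic perturbation.

**Lemma 3.3.** *For every $\zeta\in(0,1]$, there are $\eta>0$ and values with $|\tilde\pi_i-\pi_i|\le\zeta$ on $Z_i$ such that at most $m$ players are undecided at any $\lambda$. For bid markets and rational $\zeta$, they can be computed in polynomial time.*

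*Proof.* Approximate the values by rationals within $\zeta/2$ and multiply by a common denominator, to be divided out at the end. It then suffices to perturb integer values by at most $\zeta/2$.

Number the pairs $(i,z)$ with $z\in Z_i$ by $\kappa(i,z)\in\{1,\dots,\bar\kappa\}$, and set
$$H=m!\,u_{\max}^m,\qquad \varepsilon=\min\Bigl\{\frac\zeta2,\frac1{4H}\Bigr\},\qquad \tilde\pi_i(z)=\pi_i(z)+\varepsilon^{\kappa(i,z)},\qquad \eta=\frac{\varepsilon^{\bar\kappa}}{2(m+1)H}.$$
Suppose that $m+1$ players are undecided, with witnesses $z_i\ne z_i'$. By Cramer's rule, $\sum_ic_i(z_i-z_i')=0$ for some integers $c_i$, not all zero, with $|c_i|\le H$. The prices cancel in the corresponding combination of utilities, so
$$\Bigl|\sum_ic_i\bigl(\tilde\pi_i(z_i)-\tilde\pi_i(z_i')\bigr)\Bigr|\le(m+1)H\eta=\varepsilon^{\bar\kappa}/2 .$$
The sum is a nonzero integer polynomial in $\varepsilon$ of degree at most $\bar\kappa$. Its nonconstant coefficients are at most $H$ in absolute value. By comparison with its lowest nonzero term, its absolute value is at least $\varepsilon^{\bar\kappa}\bigl(1-H\varepsilon/(1-\varepsilon)\bigr)\ge\frac23\varepsilon^{\bar\kappa}$, a contradiction. ∎

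*Proof of Theorem 3.1.* Apply Lemma 3.3. For $z\in Z_i\setminus\{0\}$, define
$$t_{i,z}(\lambda)=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac1\eta\Bigl(\tilde U_{i,z}(\lambda)-\max_{z'\in Z_i\setminus\{z\}}\tilde U_{i,z'}(\lambda)\Bigr)\Bigr\}\Bigr\},$$
and let
$$d_i(\lambda)=\sum_{z\in Z_i\setminus\{0\}}\phi_{i,z}\bigl(t_{i,z}(\lambda)\bigr).$$
The map $d_i$ is continuous, and at most one summand is nonzero. Hence $d_i(\lambda)$ lies on the path to a maximizer $z_i$ of $\tilde U_{i,\cdot}(\lambda)$. It equals $z_i$ unless the player is undecided.

Put $\bar\lambda=\max_iV_i+3$. By Brouwer's theorem, the map
$$\Psi(\lambda)=\operatorname{proj}_{[0,\bar\lambda]^m}\Bigl(\lambda+\sum_id_i(\lambda)-u\Bigr)\tag{3}$$
has a fixed point $\lambda$ in $[0,\bar\lambda]^m$. Write $d_i=d_i(\lambda)$. The fixed-point condition gives $\sum_id_{ij}\ge u_j$ if $\lambda_j>0$, and $\sum_id_{ij}\le u_j$ if $\lambda_j<\bar\lambda$. If $\lambda_j=\bar\lambda$, no $z_i$ contains resource $j$, so $\sum_id_{ij}=0\le u_j$ as well.

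For each resource $j$, round the numbers $d_{ij}$ up or down to integers $x_{ij}$ with
$$\sum_ix_{ij}=\Bigl\lfloor\sum_id_{ij}\Bigr\rfloor.\tag{4}$$
By (2), we have $x_i\in X_i$ and $x_i\le z_i$. Since $u$ is integral, $(x,\lambda)$ is market clearing. Moreover, $x_i=z_i$ for all but at most $m$ players, and each $z_i$ is within $2\zeta$ of optimal for the original valuation. In particular,
$$\operatorname{Reg}(x,\lambda)\le B+2n\zeta.\tag{5}$$

Finally, let $\zeta\to0$. Along a subsequence, $x$ and $(z_i)_i$ are constant and the prices converge. The limit has the stated properties. ∎

### 3.2. Sharpness

**Example 3.4** (The constant). Give each resource $j$ capacity $2C-1$ and two players with the single bid $(C\mathbf e_j,1)$. Then $B=m$, the optimal welfare is $m$, and the LP value is $m(2-1/C)$. By (1), every market-clearing pair has regret at least $(1-1/C)B$.

**Example 3.5** (Connected strategy spaces). Let $u=(3,3,1)$. For each $j\in\{1,2\}$, take $n/2$ players with strategy space
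$$\{0,\ \mathbf e_3,\ \mathbf e_3+\mathbf e_j,\ \mathbf e_3+2\mathbf e_j,\ 2\mathbf e_j\}.$$
Consecutive bundles differ by one unit. A bundle has value $1$ if it contains two units of resource $j$, and value $0$ otherwise. The valuations are monotone and $B\le3$.

Resource $j\in\{1,2\}$ can be sold out only if some player holds $\mathbf e_3+\mathbf e_j$. There is just one unit of resource 3, so one of these two resources has price zero. All $n/2$ players interested in it could obtain utility $1$, but at most one of them has positive value. Hence the regret is at least $n/2-1$.

## 4. Polynomial-Time Algorithms

With a single bid, every convex combination of a player's options is a part of that bid. Linear programming then suffices.

**Proposition 4.1.** *In bid markets with one bid per player, a $B$-regret Walrasian equilibrium can be computed in polynomial time.*

*Proof.* Let $(z_i,\beta_i)$ be the bids. Compute an optimal vertex $t$ of $\max\{\sum_i\beta_it_i:\sum_it_iz_i\le u,\ t\in[0,1]^n\}$ and optimal dual prices $\lambda$. At most $m$ entries of $t$ are fractional. By complementary slackness, $z_i$ is demanded if $t_i>0$, and $0$ is demanded if $t_i=0$. Round $d_i=t_iz_i$ as in (4). The resulting pair is market clearing, and only the fractional players have positive regret, at most $V_i$ each. ∎

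For general downward-closed spaces, we adopt the computational assumptions of Duguet et al. (2026, Section 5). Capacities are encoded in binary, values are rational with polynomial encoding length, and valuation and demand queries are answered in polynomial time. For any subset of the players, a basic optimal solution of the configuration LP and optimal prices can then be computed in polynomial time (Grötschel et al. 1993).

**Theorem 4.2.** *Under these assumptions, and for downward-closed strategy spaces, Algorithm 1 runs in polynomial time. It returns a market-clearing pair with regret at most $B_{3m}\le3B$.*

The algorithm sets aside a reserve of at most $2m$ players, who absorb the units that remain unsold after rounding. The reserve is chosen by local search on a smoothed Nash product, a potential used by Fain et al. (2018) for public goods. The rounding step adapts the argument of Beck and Fiala (1981) and Karp et al. (1987).

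**Lemma 4.3.** *Let $b\in\mathbb Z^m$ be positive, and let $(\alpha_i)_{i\in F}$ be explicitly given distributions on bundles $z$ with $\sum_jz_j/b_j<1$. In polynomial time, one can select bundles $z_i$ in the supports of the $\alpha_i$ such that $\sum_{i\in F}z_{ij}>\ell_j(\alpha)-b_j$ for all $j$.*

*Proof.* Start with $\alpha'=\alpha$ and $J=R$. We maintain $\ell_j(\alpha')=\ell_j(\alpha)$ for $j\in J$ and never enlarge a support. Let $F'$ be the set of players whose current support has more than one element.

In each round, delete from $J$ every resource $j$ on which $F'$ places load less than $b_j$. The other players then place load greater than $\ell_j(\alpha)-b_j$ on $j$, and their bundles never change again. If $F'$ is empty, all resources have been deleted and we are done.

Otherwise, the loads of $F'$, divided by $b_j$ and summed over $j$, total less than $|F'|$. Hence $|J|<|F'|$. Move to a vertex of the polytope of distributions that have supports inside the current ones and satisfy the equations for $J$. At a vertex, at most $|J|$ players are fractional. Thus $F'$ shrinks in every round. ∎

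**Algorithm 1.** Maintain a reserve $T\subseteq N$, initially empty, with bundles $y_i\in X_i$ for $i\in T$. The vector $b$ always denotes $\mathbf 1+\sum_{i\in T}y_i$.

1. Compute a basic optimal solution $\alpha$ and optimal prices $\lambda$ of the configuration LP for the players $N\setminus T$ and capacities $u$.
2. If the support of some $\alpha_i$ contains a bundle $z$ with $\sum_jz_j/b_j\ge1$, do the following.
   - Add $i$ to $T$ with $y_i=z$.
   - If now $|T|=2m+1$, remove a member $i'$ that minimizes $\sum_jy_{i'j}/b_j$.
   - Go to Step 1.
3. Let $F$ be the set of fractional players of $\alpha$. Give every player outside $T\cup F$ its LP bundle, and let $\bar u$ be the remaining capacity.
4. Select bundles for $F$ by Lemma 4.3. Remove units from these bundles and from the $y_i$, $i\in T$, until their total load is $\bar u_j$ if $\lambda_j>0$, and zero otherwise. Return the resulting allocation and $\lambda$.

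*Proof of Theorem 4.2.* Consider the potential $\Phi=\prod_jb_j$. Adding a player multiplies $\Phi$ by $\prod_j(1+z_j/b_j)\ge2$. When $|T|=2m+1$, we have $\sum_{i\in T}\sum_jy_{ij}/b_j\le m$. The removal therefore multiplies $\Phi$ by
$$\prod_j\Bigl(1-\frac{y_{i'j}}{b_j}\Bigr)\ge1-\frac m{2m+1}=\frac{m+1}{2m+1}.$$
So each iteration increases $\Phi$ by a factor of at least $1+1/(2m+1)$. Since $1\le\Phi\le(1+2mu_{\max})^m$ between iterations, there are $O(m^2\log(2mu_{\max}))$ of them.

At Step 3, we have $|T|\le2m$, and $|F|\le m$ because $\alpha$ is basic. Let $\bar z_i$ be the mean of $\alpha_i$. If $\lambda_j>0$, complementary slackness gives $\sum_{i\in F}\bar z_{ij}=\bar u_j$. Lemma 4.3 and integrality then yield
$$\sum_{i\in F}z_{ij}+\sum_{i\in T}y_{ij}\ge(\bar u_j-b_j+1)+(b_j-1)=\bar u_j .$$
By downward closure, Step 4 can be carried out, and its output is market clearing.

Players outside $T\cup F$ have zero regret. The others pay $\lambda^\top\bar u=\sum_{i\in F}\lambda^\top\bar z_i$ in total. Therefore,
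$$\operatorname{Reg}(x,\lambda)=\sum_{i\in T}\bigl(U_i(\lambda)-\pi_i(x_i)\bigr)+\sum_{i\in F}\bigl(U_i(\lambda)+\lambda^\top\bar z_i-\pi_i(x_i)\bigr).$$
For $i\in T$, we have $U_i(\lambda)\le\max\pi_i$. For $i\in F$, all bundles in the support of $\alpha_i$ are demanded, so $U_i(\lambda)+\lambda^\top\bar z_i$ is their expected value and is also at most $\max\pi_i$. Each summand is thus at most $V_i$. ∎

## 5. Lower Bounds

**Theorem 5.1.** *Consider the problem of finding a $\Delta$-regret Walrasian equilibrium in a bid market.*

- *(a) For $\Delta=B$, the problem is in PPAD.*
- *(b) For every fixed $c\in(0,1)$, it is PPAD-hard for $\Delta=(1+m^{-c})B$.*
- *(c) If the PCP-for-PPAD conjecture holds, there is a constant $\varepsilon>0$ such that it is PPAD-hard for $\Delta=(1+\varepsilon)B$.*

*Parts (b) and (c) hold with two bids per player, and with integer values and capacities that are polynomially bounded in $m$.*

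The conjecture is due to Babichenko et al. (2016), and a proof is announced in the preprint OpenAI (2026). We keep it as an explicit hypothesis. Only part (c) uses it.

### 5.1. Membership in PPAD

We use the following result of Etessami and Yannakakis (2010). Suppose a self-map of a box is given by a circuit with addition, minimum, maximum, rational constants, and multiplication by rational constants. Then computing an exact rational fixed point is in PPAD.

*Proof of Theorem 5.1(a).* Scale the values to integers. Let $D=(n+m)!\,u_{\max}^{n+m}$ and $\zeta=1/(4nD)$. With the paths $\phi_{i,z}(t)=tz$, the map (3) has a circuit of the above kind and of polynomial size. From a fixed point, (4) produces an allocation $x$ that satisfies (5).

Now keep $x$ and minimize $\sum_i\nu_i+\lambda^\top\ell(x)-\pi(x)$ subject to
$$\nu_i\ge\pi_i(z)-\lambda^\top z\quad(i\in N,\ z\in Z_i),\qquad\lambda\ge0,\qquad\lambda_j=0\ \text{ if }\ell_j(x)<u_j.$$
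This explicit LP computes the minimum regret at $x$. Its value is at most $B+1/(2D)$ and, by Cramer's rule, has denominator at most $D$. Since $B$ is an integer, the value is at most $B$. ∎

### 5.2. From Circuits to Thresholds

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. An assignment of values in $\{0,1,\bot\}$ to the nodes satisfies a gate under the following conditions.

- A NAND gate has two inputs and one output. The output is $0$ if both inputs are $1$, and it is $1$ if some input is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Satisfying all gates is PPAD-complete even if every node is the input of exactly one gate (Deligkas et al. 2024; stated in this form in Deligkas et al. 2026, Theorem 2.1). The PCP-for-PPAD conjecture is equivalent to PPAD-hardness of satisfying all but a $\delta_0$-fraction of the gates of such instances, for some constant $\delta_0>0$ (Deligkas et al. 2026, Theorem 2.2).

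Given such an instance with $G$ gates, we build a digraph with thresholds $t_v$, in the manner of the reduction to threshold games by Deligkas et al. (2024).

- For a NAND gate, draw arcs from both inputs to the output, which receives threshold $3/2$.
- For a PURIFY gate with input $s$ and outputs $v,w$, add nodes $v',w'$ and arcs $s\to v'\to v$ and $s\to w'\to w$. Set $t_{v'}=1/3$, $t_{w'}=2/3$, and $t_v=t_w=1/2$.

The digraph has $k\le4G$ nodes, and all in- and out-degrees are at most $2$. For $\xi\in\mathbb R^k$, let $\sigma_v=\sum_{w\to v}\xi_w$. We say that $\xi$ *respects* node $v$ if $\xi_v\le1.1$ and
$$\sigma_v\le t_v-0.1\implies\xi_v\ge0.9,\qquad\qquad\sigma_v\ge t_v+0.1\implies\xi_v\le0.1 .$$
Decode $\xi_v$ as $0$ if $\xi_v\le0.1$, as $1$ if $\xi_v\ge0.9$, and as $\bot$ otherwise.

**Lemma 5.2.** *If $\xi$ respects all but $h$ nodes, the decoded assignment violates at most $2h$ gates.*

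*Proof.* Every node belongs to at most two gates, counting the added nodes with their PURIFY gate. It suffices to check that a gate is satisfied if all its nodes are respected.

For NAND, two inputs with value $1$ give $\sigma\ge1.8$ at the output, and an input with value $0$ gives $\sigma\le1.2$. Both cases force the correct output.

For PURIFY, an input with value $0$ or $1$ is inverted twice along both paths. Moreover, $\xi_s\ge1/2$ forces $v$ to have value $1$, and $\xi_s\le1/2$ forces $w$ to have value $0$. ∎

### 5.3. The Market

Fix an integer $q\ge1$. The resources are an outside good $o$, a *hub* $h_v$ for each node $v$, and *sensors* $(v,l)$ for each node $v$ and $l=1,\dots,q$. Set
$$m=kq+k+1,\qquad M=1000m,\qquad K=10^4m^3,\qquad\delta=\frac1{mM}.$$
The reference prices $p$ are zero on $o$ and equal to $\delta$ on all other resources.

There are $2K$ players of each of the following types $\tau$. Each bids for two bundles $a_\tau$ and $b_\tau$.

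| Type $\tau$ | $a_\tau$ | $b_\tau$ |
|---|---|---|
| sensor type $(v,l)$ | $M\mathbf e_{(v,l)}$ | $60\,\mathbf e_{h_v}$ |
| node type $v$ | $\mathbf e_{h_v}+\sum_{w:\,v\to w}\sum_{l=1}^q\mathbf e_{(w,l)}$ | $\mathbf e_o$ |

The value of a bid for $z$ is $1+p^\top z$. Every listed bundle has at most $M$ units, so $1\le V_i\le1+1/m$ and $B\le m+1$. Multiplying the values by $mM$ makes them polynomially bounded integers, but we work with the unscaled values.

Let $\theta$ be the integer vector with entries $\theta_{v,l}=60qt_v+4l$ on the sensors and zero elsewhere. Then $\theta_{v,l}\le94q$ and $\|\theta\|_1\le94m^2$. The capacities are
$$u=K\sum_\tau(a_\tau+b_\tau)+\theta+Kk\,\mathbf e_o .$$

Call a player *unserved* if it holds neither of its two bundles in full. The two bundles have disjoint supports, so an unserved player has value zero.

The construction works as follows. To sell out a sensor, one player of its type must normally hold part of $M\mathbf e_{(v,l)}$, and that player then holds no hub unit. Whether an additional player is drawn away from the hub depends on the sign of a small residual on the sensor. The node players take up the released hub units and thereby load the sensors of the succeeding nodes. Since the sensors alone use up almost the whole regret budget, few further players can be unserved.

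### 5.4. Analysis

We first show that low regret forces all hubs and sensors to be sold out.

**Lemma 5.3.** *All $\lambda\ge0$ satisfy $\mu(\lambda)\ge\mu(p)+4m\|\lambda-p\|_\infty/\delta$. Consequently, a market-clearing pair with $f$ unserved players satisfies*
$$\operatorname{Reg}(x,\lambda)\ge f+4m\|\lambda-p\|_\infty/\delta .$$

*Proof.* Put $d=\lambda-p$, so that $d_o\ge0$. For each type, $U_\tau(p)=1$ and
$$2U_\tau(\lambda)\ge2+2\max\{-d^\top a_\tau,\,-d^\top b_\tau\}=2-d^\top(a_\tau+b_\tau)+|d^\top(a_\tau-b_\tau)| .$$
Let $\Gamma=d_o+\sum_\tau|d^\top(a_\tau-b_\tau)|$. Summing over the players and using the definition of $u$ gives
$$\mu(\lambda)-\mu(p)\ge K\Gamma-\|\theta\|_1\|d\|_\infty .$$

Let $H$ and $S$ be the maxima of $|d_j|$ over the hubs and the sensors, respectively. The sensor types give $MS\le\Gamma+60H$, and the node types give $H\le\Gamma+2qS$. Since $2q/M\le1/500$, it follows that $H\le2\Gamma$ and $S\le\Gamma$. Hence $\|d\|_\infty\le2\Gamma$. The first claim follows from $K/2-94m^2\ge4000m^3=4m/\delta$.

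For the second claim, use (1) and
$$\mu(p)-\pi(x)=\sum_i\bigl(1-\pi_i(x_i)+p^\top x_i\bigr)+p^\top(u-\ell(x))\ge f.\qquad∎$$

From now on, fix a market-clearing pair with regret at most $(1+\varepsilon)B$, where $0\le\varepsilon\le1$. Its regret is at most $2m+2\le3m$. By Lemma 5.3, all hubs and sensors have positive prices and are therefore sold out. The number $f$ of unserved players satisfies
$$f\le(1+\varepsilon)(m+1)\le3m.\tag{6}$$

We use the following notation.

- $f_v$ and $f_{v,l}$ are the numbers of unserved players of the respective types, and $D_v=\sum_{w\to v}f_w$.
- $K+y_v$ is the number of players of node type $v$ who hold $a_v$ in full.
- The players of type $(v,l)$ hold, in total, $KM+c_{v,l}$ units of their sensor and $60K-\omega_{v,l}$ units of the hub $h_v$.

An unserved node player holds at most one unit of each resource. Since sensors and hubs are sold out, we obtain
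$$c_{v,l}=\theta_{v,l}-\sum_{w\to v}y_w-Q_{v,l}\qquad\text{with }0\le Q_{v,l}\le D_v,\tag{7}$$
$$y_v=\sum_{l=1}^q\omega_{v,l}-Q_v\qquad\text{with }0\le Q_v\le f_v,\tag{8}$$
where $Q_{v,l}$ and $Q_v$ are the amounts held by unserved node players.

**Lemma 5.4.** *We have $|c_{v,l}|<M$ for all sensors.*

*Proof.* Suppose that $A$ players of type $(v,l)$ hold $a_{(v,l)}$ in full. Counting sensor units gives
$$A\le K+c_{v,l}/M\le A+f_{v,l}.$$
The hub units held by this type number between $60(2K-A-f_{v,l})$ and $60(2K-A)$. Hence $|\omega_{v,l}|\le60(|c_{v,l}|/M+f_{v,l})$.

Let $\bar c=\max|c_{v,l}|$. By (8), we have $|y_v|\le60q\bar c/M+60f$ for all $v$. By (7) and (6),
$$\bar c\le94q+121f+120q\,\bar c/M\le457m+\bar c/2 .$$
Thus $\bar c\le914m<M$. ∎

Write $[\,\cdot\,]$ for the indicator of a condition. If $c_{v,l}\ne0$, then by Lemma 5.4 the sensor units held by type $(v,l)$ are not a multiple of $M$, so $f_{v,l}\ge1$. The *excess* $E_{v,l}=f_{v,l}-[c_{v,l}\ne0]$ is therefore nonnegative. Put
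$$E_v=\sum_lE_{v,l},\qquad n_v=|\{l:c_{v,l}>0\}|.$$

**Lemma 5.5.** *For every node, $60n_v-f_v\le y_v\le60n_v+60E_v$.*

*Proof.* Fix a sensor and write $c=c_{v,l}$. At least $\lceil K+c/M\rceil=K+[c>0]$ players of its type hold sensor units, and these players hold no hub units. Hence $\omega_{v,l}\ge60[c>0]$.

At most $\lfloor K+c/M\rfloor=K-[c<0]$ players of the type hold $a_{(v,l)}$ in full. So the number who hold $b_{(v,l)}$ in full is at least
$$K+[c<0]-f_{v,l}=K-[c>0]-E_{v,l}.$$
Hence $\omega_{v,l}\le60[c>0]+60E_{v,l}$. Summing both bounds over $l$ and using (8) proves the claim. ∎

An unserved node player can absorb units of many sensors at once. The spacing of the offsets $\theta_{v,l}$ ensures that this gives no net saving.

**Lemma 5.6.** *Let $\Omega=\sum_v(f_v/2+E_v)$. Then $f\ge kq-k+\Omega$.*

*Proof.* By (7), $c_{v,l}=0$ requires $\theta_{v,l}$ to lie in an interval of length $D_v$ that does not depend on $l$. The offsets are spaced by $4$, so this happens for at most $1+D_v/4$ indices $l$. Consequently,
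$$\sum_lf_{v,l}\ge q-1-D_v/4+E_v .$$
Sum over $v$ and add $\sum_vf_v$. The claim follows because the out-degrees are at most $2$, which gives $\sum_vD_v\le2\sum_vf_v$. ∎

*Proof of Theorem 5.1(b) and (c).* Set $\xi_v=y_v/(60q)$. Call node $v$ *good* if $f_v+D_v+10E_v\le q$. We claim that $\xi$ respects every good node.

For a good node, Lemma 5.5 gives
$$\frac{n_v}q-\frac1{60}\le\xi_v\le\frac{n_v}q+\frac1{10},$$
so $\xi_v\le1.1$. Equation (7) reads
$$c_{v,l}=60q(t_v-\sigma_v)+4l-Q_{v,l}.$$
If $\sigma_v\le t_v-0.1$, then $c_{v,l}\ge6q-D_v>0$ for all $l$. Thus $n_v=q$ and $\xi_v\ge0.9$. If $\sigma_v\ge t_v+0.1$, then $c_{v,l}\le-6q+4q<0$ for all $l$. Thus $n_v=0$ and $\xi_v\le0.1$. This proves the claim.

By Lemma 5.6 and (6),
$$\Omega\le2k+2+\varepsilon(m+1)\le4k+4\varepsilon kq .$$
Since $\sum_v(f_v+D_v+10E_v)\le10\,\Omega$, at most $10\,\Omega/q$ nodes are not good. By Lemma 5.2, the decoded assignment violates at most
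$$80k\Bigl(\frac1q+\varepsilon\Bigr)\tag{9}$$
gates.

For (b), choose $q=(161k)^{\lceil1/c\rceil}$ and $\varepsilon=m^{-c}\le q^{-c}$. Then (9) is at most $160k/q^c<1$, so all gates are satisfied.

For (c), choose $q=\lceil640/\delta_0\rceil$ and $\varepsilon=\delta_0/640$. Since $k\le4G$, the quantity (9) is at most $\delta_0G$.

In both cases, $m$ is polynomial in $G$ and $n=O(m^4)$. The market and the decoded assignment can be computed in polynomial time. ∎

**Remark 5.7** (The role of market clearing). By Lemma 5.3, $p$ is the unique optimal price vector of the configuration LP. Serving each bid to $K$ players of its type is feasible and gives every player a bundle demanded at $p$. The welfare of this allocation falls short of the LP value by only $p^\top\theta<1/10$. With free disposal, we could give the unsold units to an arbitrary player and obtain regret below $1/10$.

In the bid market, Lemmas 5.3 and 5.6 and Corollary 3.2 instead place the minimum regret between $m-2k-1$ and $m+1$. Under the choice of $q$ in part (b), both the optimal welfare and the minimum regret are thus known up to lower-order terms. Finding a market-clearing pair whose regret meets the upper estimate is nevertheless PPAD-hard.
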